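# Hierarchical Archimedean copulas at the lower bound of Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract:** All two-level hierarchical Archimedean copulas that attain the lower bound of multivariate Kendall's tau are determined, without smoothness assumptions on the generators. Apart from models with independent groups, they form three explicit parametric families, one of which exists only for two groups of equal size. Each family comes with a stochastic representation suitable for simulation, and none has a completely monotone outer generator. For $J$ groups of arbitrary sizes at least two, the outer generator can even fail to be $(J+1)$-monotone. If the outermost generator is non-strict, the bound cannot be attained with three or more genuine levels of nesting.

**Keywords:** copula, hierarchical Archimedean copula, Kendall's tau, negative dependence, simulation

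**MSC:** 62H05, 60E05, 62H20, 65C10

## 1 Introduction

Hierarchical Archimedean copulas, which go back to [8], use one Archimedean generator for the dependence between groups of variables and further generators for the dependence inside the groups. Not every choice of generators gives a distribution function. The sufficient conditions in [4, 10] require all generators to be completely monotone, and those in [14] require monotonicity of finite order. The standard conditions are known not to be necessary, see [6].

Mai [9] gave two simulation algorithms that dispense with complete monotonicity inside the groups. Both use a model from [3, 13], in which every group is a uniform vector on a simplex multiplied by a random radius. In [9] the radii are conditionally independent given a frailty, so the outer generator remains completely monotone and the groups are positively dependent. Relaxing this restriction is left open there. One may therefore ask how negatively the radii can depend on each other while the copula stays hierarchical Archimedean.

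A natural end point is the lower bound of multivariate Kendall's tau. General copulas attaining it are characterized in [5], and they include all minimal elements of the concordance order [1]. Among exchangeable Archimedean copulas in dimension $d$, the representation in [11] shows that only the Clayton copula with parameter $-1/(d-1)$ attains it. We know of no corresponding result for hierarchical copulas. Our contributions are the following:

- We list all two-level hierarchical Archimedean copulas attaining the bound, together with the laws of their radii. The list contains an exceptional family, built from quadratic, trigonometric and hyperbolic functions, which occurs only for two groups of equal size.
- The outer generator of $J$ groups must be $J$-monotone. We show that this order cannot be raised, however large the groups are. The example is simulated from $O(d)$ standard variates.
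- We prove that further levels of nesting make the bound unattainable when the outermost generator is non-strict.

Section 2 provides the background and states the results. Section 3 contains the proofs and examples, and Section 4 concludes.

## 2 Mathematical preliminaries and statement of results

We write $\partial$ for differentiation and use the convention $x_+^0=1_{\{x>0\}}$. For $\lambda\in\mathbb R$ we put
$$e_\lambda(s):=\int_0^s e^{-\lambda v}\,dv .$$
Identities between random variables and statements on measurability are understood up to null sets.

### 2.1 Mathematical background

A *generator* is a continuous function $\varphi:[0,\infty]\to[0,1]$ with $\varphi(0)=1$ that decreases strictly up to its first zero $\varphi^{-1}(0)\in(0,\infty]$ and vanishes from there on. It is *strict* if $\varphi^{-1}(0)=\infty$. By [11, Theorem 2.2], $C_{\varphi,n}(\vec u)=\varphi(\sum_i\varphi^{-1}(u_i))$ is a copula in dimension $n\ge2$ if and only if $\varphi$ is $n$-monotone. We denote the class of these generators by $\Phi_n$. *Rescaling* $\varphi$ to $\varphi(c\,\cdot)$ does not change the copula.

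Let $J\ge2$, $d_1,\dots,d_J\ge1$ and $d=\sum_j d_j$. We study
$$C(\vec u)=C_{\varphi_0,J}\big(C_{\varphi_1,d_1}(\vec u_1),\dots,C_{\varphi_J,d_J}(\vec u_J)\big),\tag{1}$$
where $\varphi_j:=\varphi_0$ if $d_j=1$. Put $t_j:=\varphi_j^{-1}(0)$. The *link*
$$G_j:=\varphi_j^{-1}\circ\varphi_0:[0,t_0]\to[0,t_j]$$
is an increasing homeomorphism, and we denote its inverse by $g_j$, as in [9]. If $C$ is a copula, all generators are convex. The links are then *regular* on $(0,t_0)$, by which we mean increasing, locally bi-Lipschitz and everywhere differentiable from each side.

**Lemma 2.1** (Radial representation, cf. [11, 13]). *The function (1) is a copula if and only if there is a random vector $\vec V$ in $(0,t_0]^J$ with $R_j:=G_j(V_j)<\infty$ such that, for all $\vec s\in[0,t_0)^J$,*
$$\varphi_0\Big(\sum_j s_j\Big)=\mathbb E\Big[\prod_j k_j(s_j,V_j)\Big],\qquad k_j(s,v):=\Big(1-\frac{G_j(s)}{G_j(v)}\Big)_+^{d_j-1}.\tag{2}$$
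*In this case, let the $\vec S_j$ be uniform on the unit simplices of $\mathbb R^{d_j}$, independent of each other and of $\vec V$. With $\varphi_j$ applied componentwise,*
$$\vec U=\big(\varphi_1(R_1\vec S_1),\dots,\varphi_J(R_J\vec S_J)\big)\sim C,\qquad C(\vec U)=\varphi_0(V_1+\dots+V_J).\tag{3}$$

*Proof.* Sufficiency and (3) follow from $\mathbb P(r\vec S_j>\vec x)=(1-\|\vec x\|_1/r)_+^{d_j-1}$. Conversely, let $\vec U\sim C$ and $\vec X_j=\varphi_j^{-1}(\vec U_j)$. Given any non-null event determined by the other groups, the survival function of $\vec X_j$ depends only on the $\ell_1$-norm of its argument. By [11, Proposition 3.3], such a vector has a uniform direction that is independent of its norm. Hence $\vec X_j/\|\vec X_j\|_1$ is uniform and jointly independent of $R_j=\|\vec X_j\|_1$ and the other groups. This gives (2). $\square$

The Williamson transform $\mathbb E[\prod_j(1-x_j/R_j)_+^{d_j-1}]$ determines the law of $\vec R$, as one sees by applying $\prod_j\partial_j^{d_j}$ in the sense of distributions.

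Kendall's tau of a $d$-dimensional copula, see [12], is
$$\tau(C)=\frac{2^d\,\mathbb E[C(\vec U)]-1}{2^{d-1}-1}\ \ge\ -\frac1{2^{d-1}-1},\qquad \vec U\sim C .$$
We call $C$ *$\tau$-minimal* if equality holds, that is, if $C(\vec U)=0$ almost surely.

For a real monic polynomial $Q$ of degree $n\ge1$, let $\Psi_Q$ vanish on $(-\infty,0]$ and solve $Q(\partial)\Psi_Q=0$ on $(0,\infty)$, with $z^{1-n}\Psi_Q(z)\to1/(n-1)!$ as $z\downarrow0$. Then $Q(\partial)\Psi_Q=\delta_0$ on $\mathbb R$, and $\Psi_{Q\tilde Q}=\Psi_Q*\Psi_{\tilde Q}$. We call $Q$ *admissible* if its roots are real and include zero. In this case $\Psi_Q>0$ on $(0,\infty)$, and also $\Psi_Q'>0$ there if $n\ge2$. The basic example is
$$Q_{n,\lambda}(\zeta):=\prod_{i=0}^{n-1}(\zeta-i\lambda),\qquad \Psi_{Q_{n,\lambda}}(z)=\frac{e_{-\lambda}(z)^{n-1}}{(n-1)!}\quad(z>0).$$
It satisfies
$$\Big(1-\frac{e_\lambda(s)}{e_\lambda(v)}\Big)_+^{n-1}=\frac{\Psi_{Q_{n,\lambda}}(v-s)}{\Psi_{Q_{n,\lambda}}(v)} .\tag{4}$$

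### 2.2 Overview of known and new results

We distinguish four types of generators. In the first three we specify $\varphi_0$ and the links, which determine $\varphi_j=\varphi_0\circ g_j$.

- **(A)** There are $\lambda_1,\dots,\lambda_J\in\mathbb R$, with $\lambda_j=0$ if $d_j=1$, such that
$$G_j=e_{\lambda_j},\qquad \varphi_0(t)=\frac{\Psi_Q(1-t)}{\Psi_Q(1)},\qquad Q=\prod_{j=1}^J Q_{d_j,\lambda_j}.$$

- **(B)** We have $J=2$ and $d_1=d_2=n\ge2$. There are $\gamma,\nu\in\mathbb R$, with $\nu=0$ if $n\ge3$, and a solution of $y''=\gamma y$ that is positive on $(0,1)$ and has $y'/y$ non-constant, such that
$$G_1'(s)=e^{-\nu s}y(s),\qquad G_2'(1-s)=e^{\nu s}y(s),$$
$$\varphi_0(t)=\frac{\Psi_Q(1-t)}{\Psi_Q(1)},\qquad Q(\zeta)=\prod_{k=0}^{n-1}\big((\zeta-k\nu)^2-k^2\gamma\big).$$

- **(C)** All $d_j\ge2$. There are $\beta\ge0$ and $\theta_1,\dots,\theta_J\in(0,1]$ such that, with $\psi_\theta(t):=e^{-t}(1+\theta e_\beta(t))$,
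$$G_j=1-\psi_{\theta_j}^{1/(d_j-1)},\qquad \varphi_0=\psi_{\theta_0}.$$
Here $1+\beta/\theta_0=\prod_{j=1}^J(1+\beta/\theta_j)$ if $\beta>0$, and $1/\theta_0=\sum_{j=1}^J1/\theta_j$ if $\beta=0$.

- **(D)** We have $\varphi_0(t)=e^{-t}$ and $\varphi_j\in\Phi_{d_j}$ whenever $d_j\ge2$. For at least one such $j$, $\varphi_j(x)=(1-x)_+^{d_j-1}$.

**Theorem 2.2** (Two levels). *The function (1) is a $\tau$-minimal copula if and only if, after rescaling, its generators are of type (A), (B), (C) or (D).*

For deeper nesting, take a rooted tree with leaves $1,\dots,d$, in which every inner node $w$ has a generator $\varphi_w$ and at least two children. Put $C_i(\vec u)=u_i$ for the leaves and
$$C_w=\varphi_w\Big(\sum_{c\text{ child of }w}\varphi_w^{-1}(C_c)\Big).$$
An inner node whose generator is a rescaling of its parent's can be merged with the parent. The tree is *reduced* if there is no such node. Leaves have height zero, so the trees in (1) have height at most two.

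**Theorem 2.3** (No third level). *If a reduced tree with a non-strict root generator defines a $\tau$-minimal copula, then its height is at most two. In particular, the copula is of type (A) or (B).*

These results compare with the known compatibility conditions as follows.

- ◇ The conditions of [4, 9, 10] make all generators strict. Then $C(\vec U)>0$, so they give no $\tau$-minimal copula.
- ◇ The condition of [14], called $O_0\cap I_1$ in [9], asks for $\varphi_0\in\Phi_d$ and for $d_j$-alternating, hence concave, bijections $g_j$ of $[0,\infty)$. It covers the Clayton copula with parameter $-1/(d-1)$, which is (A) with all $\lambda_j=0$.
- ∗ It covers no other $\tau$-minimal copula. Types (C) and (D) are excluded because they combine a strict outer generator with a non-strict inner one. In (A) and (B), $\varphi_0\in\Phi_d$ forces the sum of the roots of $Q$, which is $\Psi_Q^{(d)}(0+)$, to be non-negative. This sum equals $-\sum_j\binom{d_j}2G_j''(v_j)/G_j'(v_j)$ for every $\vec v$ in the open unit simplex. Convex links must therefore be linear.
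- ∗ The outer generator is completely monotone only in type (D). It is non-strict in (A) and (B), and strictly log-concave in (C).

### 2.3 Idea of the proof

By (3), $\tau$-minimality prescribes where $\vec V$ lives. For non-strict $\varphi_0$ it lives on a simplex. For two groups, (2) then says that two differential operators built from the links multiply to an operator with constant coefficients. We find all such factorizations from the complex singularities of the factors, and reduce larger trees to this case by conditioning. For strict $\varphi_0$, some $V_j$ is infinite. The other radii turn out to be independent given this event, which leads to a Cauchy functional equation.

## 3 Construction and classification of the $\tau$-minimal copulas

Section 3.1 solves the factorization problem. Sections 3.2 and 3.3 treat non-strict and strict outer generators, each with the construction first, then the converse, then examples. Theorems 2.2 and 2.3 follow from Lemmas 3.3, 3.4, 3.7 and 3.8.

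### 3.1 A factorization problem

Let $0<T<\infty$, and let $Q_1,Q_2$ be admissible of degrees $n,m$. In this subsection $d=n+m$. Let $G,H$ be regular on $(0,T)$, with $G$ affine if $n=1$ and $H$ affine if $m=1$. For a non-zero, locally finite measure $\mu$ on $(0,T)$, put
$$I(s,t):=\int\Psi_{Q_1}\big(G(v)-G(s)\big)\,\Psi_{Q_2}\big(H(t)-H(v)\big)\,\mu(dv),\qquad s,t\in(0,T).$$
For smooth $G,H$, write $\partial_G=(1/G')\partial$ and $\partial_H=(1/H')\partial$, and define the monic differential operators
$$L_1:=(-G')^n\,Q_1(-\partial_G),\qquad L_2:=(-1)^mH'\,Q_2(-\partial_H)\circ (H')^{m-1},\qquad P:=L_2L_1 .$$

**Lemma 3.1** (Reduction to a factorization). *The integral $I(s,t)$ is a function of $t-s$ if and only if $G$ and $H$ are infinitely differentiable,*
$$\mu(dv)=c\,G'(v)^{1-n}H'(v)^{1-m}\,dv\quad\text{for some }c>0,\tag{5}$$
*and $P$ has constant coefficients. In this case $I(s,t)=c\,\Psi_Q(t-s)$, where $P=(-1)^dQ(-\partial)$.*

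*Proof.* Suppose that $I(s,t)=F(t-s)$.

*Step 1: the measure.* Let $\chi\in C_c(0,T)$ and let $z>0$ be small. Integrating $I(s,s+z)$ against $\chi(s)$ and substituting $s=v-zw$ gives
$$\frac{F(z)}{z^{d-1}}\int\chi=\int\!\!\int_0^1\chi(v-zw)\,\frac{\Psi_{Q_1}(G(v)-G(v-zw))}{z^{n-1}}\,\frac{\Psi_{Q_2}(H(v+z-zw)-H(v))}{z^{m-1}}\,dw\,\mu(dv).$$
By regularity and dominated convergence, the right-hand side tends to
$$\frac1{(d-1)!}\int\chi\,(G'_-)^{n-1}(H'_+)^{m-1}\,d\mu$$
as $z\downarrow0$. Hence $(G'_-)^{n-1}(H'_+)^{m-1}\mu$ is a multiple of Lebesgue measure, which is (5). We normalize $c=1$.

*Step 2: smoothness.* We show by induction that $G,H\in W^{k,\infty}_{\rm loc}$ for all $k$, the case $k=1$ being given. Assume this for some $k$, and let $n\ge2$. Fix $T'<T$ and a smooth, non-zero $\chi\ge0$ with compact support in $(T',T)$. The function $\omega(s)=\int F(t-s)\chi(t)\,dt$ is smooth. It equals $W(G(s))$, where
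$$W(x)=\int\Psi_{Q_1}(r-x)h(r)\,dr,\qquad h(G(v))=\frac{\int\Psi_{Q_2}(H(t)-H(v))\chi(t)\,dt}{G'(v)^{n}H'(v)^{m-1}} .$$
For $v<T'$ the numerator is a positive smooth function of $H(v)$. So $h$ is positive and in $W^{k-1,\infty}_{\rm loc}$ on $G((0,T'))$. On this interval $W'<0$, and $Q_1(-\partial)W=h$ gives $W\in W^{k+n-1,\infty}_{\rm loc}$. Therefore $G=W^{-1}\circ\omega\in W^{k+1,\infty}_{\rm loc}(0,T')$, and $T'$ was arbitrary. For $n=1$ there is nothing to prove. The reflection $v\mapsto T-v$ gives the same conclusion for $H$.

*Step 3: the coefficients.* For smooth $G,H$ and $\mu$ as in (5), the identity $Q_1(\partial)\Psi_{Q_1}=\delta_0$ yields
$$L_1I(\cdot,t)(s)=(-1)^nH'(s)^{1-m}\,\Psi_{Q_2}(H(t)-H(s)),\qquad s<t .$$
The operator $L_2$ annihilates this function, so
$$PI(\cdot,t)=0\quad\text{on }(0,t).\tag{6}$$
Moreover, the substitution $v=s+(t-s)w$ shows that $I(s,t)/(t-s)^{d-1}$ extends smoothly to $s=t$, with value $1/(d-1)!$. Thus $F$ is smooth on $[0,T)$, its derivatives of order less than $d-1$ vanish at $0$, and $F^{(d-1)}(0+)=1$.

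Write $P=\sum_{i=0}^dc_i(s)\partial^{d-i}$ with $c_0=1$. Differentiating (6) $k-1$ times in $t$ and letting $t\downarrow s$ gives
$$\sum_{i=0}^k(-1)^ic_i(s)F^{(d-1+k-i)}(0+)=0,\qquad k=1,\dots,d .$$
By induction, all $c_k$ are constant.

Conversely, (6) and the behaviour at $s=t$ were derived from smoothness and (5) alone. If $P$ has constant coefficients, uniqueness for the initial value problem gives $I(s,t)=\Psi_Q(t-s)$. $\square$

Now let $Q_1=\zeta^n$ and $Q_2=\zeta^m$, and let $G,H$ be smooth. With $a:=G''/G'$ and $b:=H''/H'$ we have
$$P=\partial(\partial+b)\cdots\big(\partial+(m-1)b\big)\,\big(\partial-(n-1)a\big)\cdots(\partial-a)\partial .\tag{7}$$

**Lemma 3.2** (All factorizations). *The operator (7) has constant coefficients if and only if one of the following holds:*

*(i) $a$ and $b$ are constant.*

*(ii) $n=m\ge2$, $a=p-\nu$ and $b=p+\nu$, where $\gamma,\nu$ are real constants, $\nu=0$ if $n\ge3$, and $p$ is a non-constant solution of $p'+p^2=\gamma$.*

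*In case (ii), $P=\prod_{k=0}^{n-1}((\partial+k\nu)^2-k^2\gamma)$.*

*Proof.* Sufficiency of (i) is clear. In (ii) with $n=2$, the two middle factors multiply to $(\partial+\nu)^2-\gamma$. For $\nu=0$ we use the ladder relation of the classical factorization method [7],
$$(\partial+kp)(\partial-kp)=(\partial-(k-1)p)(\partial+(k-1)p)-(2k-1)\gamma .$$
Put $\Lambda_0=1$ and $\Lambda_{k+1}=(\partial-kp)\Lambda_k$. Induction gives $(\partial+kp)\Lambda_{k+1}=\Lambda_k(\partial^2-k^2\gamma)$, and the formula for $P$ follows.

For necessity, the coefficient of $\partial^{d-1}$ shows that
$$\tbinom m2\,b-\tbinom n2\,a\quad\text{is constant}.\tag{8}$$
This gives (i) if $n=1$ or $m=1$, so let $n,m\ge2$. Then $P$ annihilates $G$, and its formal adjoint annihilates $H$. Hence $G$ and $H$ extend to entire functions of exponential type, and (7) and (8) become identities with meromorphic coefficients. If $G'$ has no complex zero, it is an exponential by Hadamard's factorization theorem, and (i) holds.

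Otherwise, let $s_0\in\mathbb C$ be a zero of $G'$ and put $z=s-s_0$. By (8) there are integers $k,l\ge2$ with
$$a=\frac{k-1}z+a_0+O(z),\qquad b=\frac{l-1}z+b_0+O(z).$$
Apply $P$ to $z^r$ for integers $r$. Comparing the coefficients of $z^{r-d}$ gives the polynomial identity
$$\prod_{i=0}^{n-1}(r-ik)\prod_{i=0}^{m-1}\big(r-(d-1-il)\big)=r(r-1)\cdots(r-d+1).$$
So two arithmetic progressions, one containing $0$ and the other containing $d-1$, partition $\{0,\dots,d-1\}$. Neither contains consecutive integers, so they alternate. Therefore $n=m$ and $k=l=2$.

By (8), $b-a=2\nu$ is constant. Put $p=(a+b)/2$. In a product $(\partial+v_1)\cdots(\partial+v_d)$, the coefficient of $\partial^{d-2}$ is $\sum_{i<j}v_iv_j+\sum_i(i-1)v_i'$. For (7) this equals a constant minus $(p'+p^2)\sum_{i<n}i^2$. Hence $p'+p^2$ is constant. The function $p$ is non-constant because it has a pole.

It remains to show that $\nu=0$ for $n\ge3$. The coefficient of $z^{r-d+1}$ in $Pz^r$ arises from using the term $a_0$ or $b_0$ in exactly one factor of (7). It equals
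$$\Big((-1)^{n-1}b_0\,D(2n-2-r)-a_0\,D(r)\Big)\prod_{q=0}^{n-1}(r-2q),$$
where
$$D(r):=\sum_{i=1}^{n-1}i\prod_{q=0}^{i-1}(r-2q)\prod_{q=i+1}^{n-1}(r+1-2q).$$
Since $P$ has constant coefficients, this polynomial in $r$ is a constant multiple of $r(r-1)\cdots(r-2n+2)$. The large bracket therefore vanishes at $r=1$ and at $r=2n-3$, so
$$|a_0D(1)|=|b_0D(2n-3)|,\qquad |a_0D(2n-3)|=|b_0D(1)| .$$
Only $i=n-1$ contributes to $D(2n-3)$, which gives $D(2n-3)=(n-1)(2n-3)!!$. With $(-1)!!=1$, the $i$-th term of $D(1)$ has absolute value
$$i\,(2i-3)!!\prod_{q=i+1}^{n-1}(2q-2)\le(2n-3)!!,$$
and the inequality is strict for $i=1$ when $n\ge3$. Thus $|D(1)|<D(2n-3)$. This forces $a_0=b_0=0$, and so $2\nu=b_0-a_0=0$. $\square$

### 3.2 Non-strict outer generators

**Lemma 3.3** (Simulation of types (A) and (B)). *Assume (A) or (B). Let $\vec V$ have a density on the unit simplex proportional to*
$$\prod_{j=1}^J\Big(\frac{G_j(v_j)}{G_j'(v_j)}\Big)^{d_j-1}.\tag{9}$$
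*Then (2) holds. Hence (1) is a $\tau$-minimal copula, which is simulated by (3).*

*Proof.* In type (A) the density is $\prod_j\Psi_{Q_{d_j,\lambda_j}}(v_j)/\Psi_Q(1)$. So (2) follows from (4) and the convolution identity for $\Psi_Q$.

In type (B), take $T=1$, $G=G_1$ and $H=-G_2(1-\cdot)$. Lemma 3.2(ii) applies with $p=y'/y$. By Lemma 3.1, for $0<s<t<1$,
$$\frac1{((n-1)!)^2}\int_s^t\Big(\frac{(G_1(v)-G_1(s))\,(G_2(1-v)-G_2(1-t))}{G_1'(v)\,G_2'(1-v)}\Big)^{n-1}dv=\Psi_Q(t-s).$$
Monotone convergence extends this to $s=0$ and $t=1$. It follows that (9) is integrable and that $\Psi_Q$ increases strictly on $[0,1]$, so $\varphi_0$ is a generator. Division by $\Psi_Q(1)$ gives (2) with $\vec s=(s,1-t)$.

In both cases $C(\vec U)=\varphi_0(1)=0$. $\square$

The function (9) is bounded, since in (B) a zero of $y$ at an end point is simple. Hence $\vec V$ can be drawn exactly by rejection from the uniform law.

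**Lemma 3.4** (Necessity, non-strict case). *Let a tree with non-strict root generator define a $\tau$-minimal copula $C$. If its height is at most two, its generators are of type (A) or (B) after rescaling. If its height is larger, it is not reduced.*

*Proof.* Let $\vec U\sim C$. Give each leaf the generator of its parent. For a node $w$, put $t_w=\varphi_w^{-1}(0)$ and $R_w=\varphi_w^{-1}(C_w(\vec U))$. Let $\vec U_w$ collect the components below $w$, and let $\mathcal F_w$ be generated by all other components. For a child $c$ of $w$, put $G_c=\varphi_c^{-1}\circ\varphi_w$ and $V_c=G_c^{-1}(R_c)$. We rescale so that $t_w=1$ at the root.

*Step 1: each radius is determined from outside.* We have $R_w=\min\{\sum_cV_c,t_w\}$. Any point of $(0,1)^d$ with $\sum_c\varphi_w^{-1}(C_c)>t_w$ lies below a rational point with the same property, and $C$ vanishes there. Such points therefore form a null set, and $R_w=\sum_cV_c$. Also $V_c\ge\varphi_w^{-1}(U_i)$ for each leaf $i$ below $c$. So $V_c>0$, and its essential supremum is $t_w$.

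At the root, $R_w=1$ by $\tau$-minimality. Descending the tree with $V_c=R_w-\sum_{c'\ne c}V_{c'}$ shows that every other node $c$ satisfies
$$R_c<t_c,\qquad R_c\text{ is }\mathcal F_c\text{-measurable}.\tag{10}$$

*Step 2: conditioning.* Say that a node $c$ *has kernel* $Q_c$, an admissible polynomial, if for all $\vec u$
$$\mathbb P(\vec U_c\le\vec u_c\mid\mathcal F_c)=\frac{\Psi_{Q_c}\big(R_c-\varphi_c^{-1}(C_c(\vec u))\big)}{\Psi_{Q_c}(R_c)} .$$
By (10), leaves have kernel $\zeta$. The degree of every kernel obtained below is the number of leaves below its node.

Let $\mathcal S$ be a set of children of $w$ that have kernels, and let $\mathcal G$ be generated by the components not below any of them. Put $s_c=\varphi_w^{-1}(C_c(\vec u))$. We condition successively on the $\mathcal F_c$, $c\in\mathcal S$. Since $V_c$ is a function of $\vec U_c$, it is $\mathcal F_{c'}$-measurable for $c'\ne c$. We obtain
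$$\mathbb P(\vec U_c\le\vec u_c,\ c\in\mathcal S\mid\mathcal G)=\mathbb E\Big[\prod_{c\in\mathcal S}\frac{\Psi_{Q_c}(G_c(V_c)-G_c(s_c))}{\Psi_{Q_c}(G_c(V_c))}\;\Big|\;\mathcal G\Big].\tag{11}$$
The integral of the left-hand side over a lower orthant event in $\mathcal G$ is a value of $C$, which depends on $(s_c)$ only through $\sum_cs_c$. These events form a generating $\pi$-system. Evaluate the right-hand side with a regular conditional law. It is then almost surely a function of $\sum_cs_c$, first for rational arguments, and by right-continuity for all $s_c\in(0,t_w)$.

For $\mathcal S=\{c,c'\}$, the sum $T=V_c+V_{c'}$ is finite and $\mathcal G$-measurable by Step 1. So for almost every value of $T$, Lemma 3.1 applies with
$$Q_1=Q_c,\qquad Q_2=Q_{c'},\qquad G=G_c,\qquad H=-G_{c'}(T-\cdot).$$
Here $\mu$ is the conditional law of $V_c$ divided by the denominators in (11). Call these values of $T$ *good*. Their supremum is $t_w$. If $w$ is the root and has two children, then $T=1$. In all other cases $T<t_w$, so a strictly increasing sequence of good values tends to $t_w$.

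*Step 3: nodes whose children have kernels $\zeta^{d_c}$.* If $w$ is the root and has two children, Lemmas 3.1 and 3.2 give type (A) in case (i), and type (B) with $y'/y=p$ in case (ii).

In all other cases, we claim that $a_c=G_c''/G_c'$ is constant on $(0,t_w)$ for every child $c$. Suppose not, and choose a sibling $c'$. Then case (ii) holds for two good values $T<T'$, so both $a_c(s)+a_{c'}(T-s)$ and $a_c(s)+a_{c'}(T'-s)$ are constant in $s$. Let $\delta=T'-T$, and let $p$ be the function in (ii) that belongs to $T'$. It follows that $p'(s+\delta)=p'(s)$ on $(0,T)$, and hence $p(s+\delta)^2=p(s)^2$. As a non-constant solution of $p'=\gamma-p^2$, the function $p$ is strictly monotone. So $p(s+\delta)+p(s)=0$ on $(0,T)$, which contradicts this same monotonicity.

Thus $G_c$ is a multiple of some $e_{\lambda_c}$. Now let $\mathcal S$ consist of all children of $w$. By (4), the right-hand side of (11) is
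$$\int\prod_c\Psi_{Q_{d_c,\lambda_c}}(v_c-s_c)\,\mu(d\vec v)$$
for a locally finite measure $\mu$ on the open simplex $\{\sum_cv_c=R_w\}$. Applying $\prod_cQ_{d_c,\lambda_c}(-\partial_c)$ in the sense of distributions recovers $\mu$. Since the integral depends only on $\sum_cs_c$, every $\partial_c-\partial_{c'}$ annihilates $\mu$. Hence $\mu$ is uniform on the simplex, and the integral is a multiple of $\Psi_Q(R_w-\sum_cs_c)$ with $Q=\prod_cQ_{d_c,\lambda_c}$. Letting $\vec s\downarrow0$ identifies the multiple. So $w$ has kernel $Q$, and if $w$ is the root, we have type (A).

In particular, a non-root node of height one has kernel $\zeta^{d_w}$. Step 3 therefore applies to all nodes of height at most two, which proves the first assertion.

*Step 4: height three.* Suppose that the tree is reduced and contains a node $w$ of height three. Let $c$ be a child of height two and $c'$ any other child. Both have kernels by Step 3. The polynomial $Q_c$ is divisible by $\zeta^2$, since $c$ has at least two children. It also has a root $\lambda\ne0$, since $c$ has an inner child with a non-linear link.

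For a good $T$, the operator $L_1$ thus annihilates both $G_c$ and $e^{-\lambda G_c}$ on $(0,T)$. So does $P$, which has constant coefficients. Hence $G_c$ extends to an entire function, and $e^{-\lambda G_c}$ is a zero-free entire function of exponential type. By Hadamard's theorem, $G_c$ is affine on $(0,T)$. Good values have supremum $t_w$ and $G_c(0)=0$, so $G_c$ is linear. This contradicts reducedness. $\square$

**Example 3.5.** In type (A), let $\lambda_j\to-\infty$ for all groups with $d_j\ge2$. Each non-zero root of $Q$ contributes a convolution factor which, after normalization, tends to $\delta_0$. Hence $\varphi_0(t)\to(1-t)_+^{J-1}$, whatever the group sizes. For $J=2$ the inter-group copula tends to the countermonotone copula.

For $(d_1,d_2)=(2,1)$ and $\lambda=\lambda_1\ne0$, the outer generator is proportional to $e^{\lambda(1-t)}-1-\lambda(1-t)$ on $[0,1]$. The outer copula tends to independence as $\lambda\to\infty$, so its Kendall's tau $\tau_0$ takes every value in $(-1,0)$. Trivariate Kendall's tau is the average of the pairwise ones [12]. The intra-group value is therefore $-1-2\tau_0$, the least possible for any trivariate copula whose other two pairwise values are $\tau_0$.

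**Example 3.6.** In type (B), take $\gamma=\nu=0$ and $y(s)=2s$. Then
$$\varphi_0(t)=(1-t)_+^{2n-1},\qquad\varphi_1(x)=(1-\sqrt x)_+^{2n-1},\qquad\varphi_2(x)=(1-x)_+^{n-1/2}.$$
By (9), the copula is simulated by (3) with $R_1\sim\mathrm{Beta}(1/2,n)$ and $R_2=1-R_1$. A Clayton copula with parameter $-2/(2n-1)$ is nested here in one with the larger parameter $-1/(2n-1)$, and $g_2(x)=1-\sqrt{1-x}$ is strictly convex.

### 3.3 Strict outer generators

In type (D), $C$ is a product with a factor that vanishes almost surely at $\vec U$, so it is $\tau$-minimal. Type (C) uses the same kind of radial variables $R_{j,m}$ as [9], but the groups no longer share a common value of $m$.

**Lemma 3.7** (Simulation of type (C)). *Assume (C), and put $h_j=e^{-g_j}$ on $[0,1)$ and $h_j=0$ on $[1,\infty)$. For every real $m\ge1$, $h_j^m$ is the Williamson $d_j$-transform of a random variable $R_{j,m}\in(0,1]$. Draw these variables independently, and independently draw an index $K$ with*
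$$\mathbb P(K=j)=\pi_j:=\frac{\beta+\theta_0}{\beta+\theta_j}\prod_{i=1}^{j-1}\frac{\theta_i}{\beta+\theta_i},\qquad j=1,\dots,J.$$
*Put $R_j=R_{j,1+\beta}$ for $j<K$, $R_K=1$, and $R_j=R_{j,1}$ for $j>K$. Then (1) is a $\tau$-minimal copula, which is simulated by (3).*

*Proof.* The function $\kappa=\log(1+\theta_je_\beta)$ is a Bernstein function with $\kappa'<1$ on $(0,\infty)$. So $-\log\psi_{\theta_j}(s)=s-\kappa(s)$ is an increasing bijection of $[0,\infty)$. Its inverse $\sigma$ is a first-passage exponent in the sense of [2, Chapter VII], and we recall the property that we need.

The iterates $\sigma_0(u)=u$ and $\sigma_{k+1}(u)=u+\kappa(\sigma_k(u))$ increase to $\sigma(u)$. Bernstein functions are closed under sums, compositions and pointwise limits [15, Chapter 3]. Hence $\sigma(u)-u$ is a Bernstein function, and it is continuous at zero. So $e^{-m\sigma(u)}=\mathbb E[e^{-uN}]$ for a finite random variable $N\ge m$. Since $g_j(x)=\sigma(-(d_j-1)\log(1-x))$, we obtain
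$$h_j(x)^m=\mathbb E\big[(1-x)_+^{(d_j-1)N}\big].$$
This is the Williamson $d_j$-transform of
$$R_{j,m}\sim\mathrm{Beta}\big(d_j,(d_j-1)(N-1)\big)\quad\text{given }N,\tag{12}$$
where $\mathrm{Beta}(d_j,0)$ is the unit mass at one.

For $\beta>0$, put $q_j=\theta_j/(\beta+\theta_j)$ for $j=0,\dots,J$. Then $q_0=\prod_{j\ge1}q_j$ and
$$(1-q_j)\,e^s\psi_{\theta_j}(s)=1-q_je^{-\beta s}.$$
Expanding $1-\prod_{j\ge1}q_je^{-\beta s_j}$ as a telescoping sum gives
$$\psi_{\theta_0}\Big(\sum_js_j\Big)=\sum_{j=1}^J\pi_j\prod_{i<j}e^{-(1+\beta)s_i}\;\psi_{\theta_j}(s_j)\prod_{i>j}e^{-s_i}.$$
By continuity this also holds for $\beta=0$. At $\vec s=0$ it shows that the $\pi_j$ sum to one, and in general it is (2). Finally, $V_K=\infty$, so $C(\vec U)=0$. $\square$

**Lemma 3.8** (Necessity, strict case). *If (1) is a $\tau$-minimal copula and $\varphi_0$ is strict, then after rescaling its generators are of type (C) or (D).*

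*Proof.* By (3), almost surely some $V_j$ is infinite. Put $c_j=\mathbb P(V_j=\infty)$ and $\mathcal J=\{j:c_j>0\}$. For $j\in\mathcal J$ we have $t_j<\infty$, because $R_j$ is finite, and hence $d_j\ge2$. Rescale to $t_j=1$ and put
$$\xi_j:=k_j(\cdot,\infty)=(1-G_j)^{d_j-1}.$$
The ratio $k_j(s,v)/\xi_j(s)$ is at most one and tends to $1_{\{v=\infty\}}$ as $s\to\infty$. By (2),
$$\lim_{s\to\infty}\frac{\varphi_0(s+\sum_{i\ne j}s_i)}{\xi_j(s)}=c_j\,\mathbb E\Big[\prod_{i\ne j}k_i(s_i,V_i)\;\Big|\;V_j=\infty\Big],\qquad j\in\mathcal J.\tag{13}$$
In particular, $\ell(t)=\lim_{s\to\infty}\varphi_0(s+t)/\varphi_0(s)$ exists and equals $\mathbb E[k_i(t,V_i)\mid V_j=\infty]$ for $i\ne j$. It is non-increasing, satisfies $\ell(t+t')=\ell(t)\ell(t')$, and has $\ell(0+)=1$ and $\ell(\infty)=0$. After rescaling $\varphi_0$, we have $\ell(t)=e^{-t}$.

The conditional expectation in (13) therefore equals $\prod_{i\ne j}e^{-s_i}$. By uniqueness of Williamson transforms, the $V_i$, $i\ne j$, are independent given $V_j=\infty$, and the conditional law of $V_i$ is the same for all $j\in\mathcal J\setminus\{i\}$.

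If some $c_j=1$, then $R_j=1$ and $\varphi_0(s+t)=\xi_j(s)e^{-t}$. This is type (D). So assume that all $c_j<1$, which implies $|\mathcal J|\ge2$. Put
$$p_i=\mathbb P(V_i=\infty\mid V_j=\infty),\qquad j\in\mathcal J\setminus\{i\}.$$
We have $p_i<1$, since $p_i=1$ would imply $c_i=1$. Also $c_jp_i=c_ip_j$ for $i,j\in\mathcal J$, and $p_i=0$ for $i\notin\mathcal J$. So $p_i=\eta c_i$ for all $i$ and some $\eta\ge0$.

Put $w_0(s)=e^s\varphi_0(s)$. Let $w_j(s)=e^s\xi_j(s)$ for $j\in\mathcal J$, and $w_j=1$ for the other groups. Inclusion–exclusion over the events $\{V_j=\infty\}$ turns (2) into
$$w_0\Big(\sum_js_j\Big)=\sum_{\emptyset\ne A\subset\{1,\dots,J\}}\eta^{|A|-1}\prod_{j\in A}c_jw_j(s_j).\tag{14}$$
By (13), $w_0(s)/w_j(s)\to c_j<1$ for $j\in\mathcal J$. So the functions $w_0$ and $w_j$, $j\in\mathcal J$, are not all identically one.

Suppose that $\eta=0$. Then (14) reads $w_0(\sum_js_j)=\sum_jc_jw_j(s_j)$. Setting all but one argument to zero gives $c_j(w_j-1)=w_0-1$, and so $w_0-1$ is additive. By continuity, $w_0(s)=1+\theta_0s$. Here $\theta_0>0$, by positivity of $w_0$ and the preceding observation. It follows that all $c_j>0$ and $w_j(s)=1+\theta_js$ with $\theta_j=\theta_0/c_j$. Since $\sum_jc_j=1$, we have $1/\theta_0=\sum_j1/\theta_j$. In this case we put $\beta=0$.

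Suppose that $\eta>0$, and put $p_0=\eta$. Then (14) reads
$$1-p_0w_0\Big(\sum_js_j\Big)=\prod_{j=1}^J\big(1-p_jw_j(s_j)\big),$$
and in particular $1-p_0=\prod_{j\ge1}(1-p_j)>0$. The functions $(1-p_jw_j)/(1-p_j)$, $j=0,\dots,J$, thus coincide and are multiplicative. They equal $e^{-\beta s}$, where again $\beta>0$ by positivity of $w_0$ and the preceding observation. It follows that all $p_j>0$ and $w_j=1+\theta_je_\beta$ with $\theta_j=\beta(1-p_j)/p_j$. Since $1+\beta/\theta_j=1/(1-p_j)$, the relation between the $\theta_j$ in (C) holds.

In both cases $\mathcal J=\{1,\dots,J\}$, $\varphi_0=\psi_{\theta_0}$ and $\xi_j=\psi_{\theta_j}$. Finally, $\xi_j$ is non-increasing and $\xi_j'(0)=\theta_j-1$, so $\theta_j\le1$. This is type (C). $\square$

**Example 3.9.** Take $\beta=\theta_1=\dots=\theta_J=1$ and arbitrary $d_j\ge2$. Then
$$\varphi_0(t)=\frac{2^Je^{-t}-e^{-2t}}{2^J-1},\qquad h_j(x)=1-\sqrt{1-(1-x)_+^{d_j-1}},\qquad\varphi_j=\varphi_0\circ(-\log)\circ h_j .$$
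This has the form of [9, Lemma 3.3], except that $h_j$ has a zero and the frailty puts negative weight on the value $2$. The function $(-1)^k\varphi_0^{(k)}(t)$ is a positive multiple of $2^Je^{-t}-2^ke^{-2t}$, so
$$\varphi_0\in\Phi_J\setminus\Phi_{J+1}.$$
Every outer generator lies in $\Phi_J$, because $C_{\varphi_0,J}$ is a margin of $C$. The example therefore has the lowest possible order of monotonicity, for all group sizes at once.

Let $Z$ have the Sibuya law with generating function $1-\sqrt{1-z}$. This is a geometric law on $\{1,2,\dots\}$ with a $\mathrm{Beta}(1/2,1/2)$ success probability. Lemma 3.7 gives the following exact algorithm, which uses $O(d)$ standard variates.

1. Draw $K$ with $\mathbb P(K=j)=2^{J-j}/(2^J-1)$.
2. Put $N_K=1$. Let $N_j$ be the sum of two copies of $Z$ for $j<K$, and one copy for $j>K$, with all copies independent.
3. Independently for each $j$, draw $R_j$ from (12) with $N=N_j$. Return the vector (3).

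## 4 Conclusion

Once complete monotonicity of the outer generator is dropped, the radial model behind the algorithms of [9] yields hierarchical Archimedean copulas at the lower bound of Kendall's tau, for any number and sizes of groups. With two levels, these copulas are exactly the types (A)–(D), and all are simulated through (3). With a non-strict root generator, deeper trees add no further examples. With a strict root they do, for instance by multiplying a $\tau$-minimal copula with an arbitrary hierarchical copula in other variables. We have not classified these deeper trees.
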